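\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\arccot}{arccot}

\begin{document}
\title{A universal limit law for the oracle cost of the Newton conditional gradient method on a ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many linear optimization calls the Newton conditional gradient method really makes when it solves a nonlinear system whose solution lies on the boundary of a Euclidean ball. For typical data, the number of calls needed to reach accuracy $\varepsilon$, multiplied by $\sqrt\varepsilon$, converges in distribution to an explicit law. This law depends neither on the system, nor on the dimension, nor on the forcing terms. The number of calls also obeys a law of the iterated logarithm with constant $\sqrt{3\pi}$. For a constant forcing term we find the exact linear rate of the outer iterates. For affine systems, the two limit theorems describe the Frank--Wolfe method started from almost any point of the ball.
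\end{abstract}

\noindent{\bf Keywords:} constrained nonlinear systems; Newton method; conditional gradient method; oracle complexity; self-similar Markov process.

\section{Introduction}

Our subject is the cost of solving
\begin{equation}\label{eq:p}
F(x)=0,\qquad x\in C,
\end{equation}
when the compact convex set $C$ is accessed through a linear optimization (LO) oracle. The Newton-CondG method of Gon\c calves and Melo \cite{GM} computes a Newton step $s_k$ and then projects $x_k+s_k$ approximately onto $C$. It does so by conditional gradient steps, which start at $x_k$ and end when the duality gap is at most $\theta_k\|s_k\|^2$. Near a regular solution $x_*$ the method converges linearly, with asymptotic ratio at most $\limsup\sqrt{2\theta_k}$, and hence superlinearly if $\theta_k\to0$. This theory, like its extensions in \cite{GO,OF}, counts Newton steps. It does not say how many oracle calls a run makes, or how that number depends on $F$ and on the forcing terms $\theta_k$.

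When $x_*$ is interior, the inner iteration converges linearly \cite{BT}. We treat the simplest curved instance of the remaining case, in which $C$ is the unit ball and $\|x_*\|=1$. Let $\cN(\varepsilon)$ be the number of oracle calls made until an inner iterate, which is always feasible, lies within $\varepsilon$ of $x_*$. We prove that, typically, as $\varepsilon\to0$,
\begin{equation}\label{eq:main}
\sqrt\varepsilon\,\cN(\varepsilon)\to Z\ \text{ in distribution},\qquad
\limsup\frac{\varepsilon\,\cN(\varepsilon)^2}{\log\log(1/\varepsilon)}=3\pi .
\end{equation}
The only randomness is in the starting point, which may have any density on a set of Lebesgue density one at $x_*$ relative to $C$. The variable $Z$ is explicit and has mean about $2.28$. It is the same for all $F$, in all dimensions $n\ge2$, and for constant as well as subexponentially decreasing forcing terms. In particular, superlinear convergence of the outer iterates has asymptotically no price in oracle calls. For $\theta_k\equiv\theta$ we also compute $\lim\|x_k-x_*\|^{1/k}$, which is smaller than $\sqrt\theta$.

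The closest earlier results concern affine $F$. The inner iterates are then those of the Frank--Wolfe method with exact line search for $\min_{z\in C}\|z-x_*\|^2$. Garber and Hazan \cite{GH} give $\cN(\varepsilon)=O(1/\varepsilon)$. Halbey et al.\ \cite{H} reduce the iteration to a planar map and show that this bound is attained. They also observe numerically that random starts produce plateaus separated by sudden drops, at a cost closer to $\varepsilon^{-1/2}$ in our notation. Pokutta \cite{P1} shows that perturbations roughly double at each step along the slow trajectories, and that the trajectories obeying a certain slow envelope form a null set. The order $\varepsilon^{-1/2}$ is also the minimax order over strongly convex sets, where it is attained by specially designed accelerated methods \cite{GL,P2}. For affine $F$ we prove \eqref{eq:main} on the whole ball. Thus the unmodified Frank--Wolfe iterates satisfy $t^2\|z_t-x_*\|\to Z^2$ in distribution, and $\limsup t^2\|z_t-x_*\|/\log\log t=3\pi$ almost everywhere.

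In suitable coordinates, an inner step is close to $\xi\mapsto(\xi-1/\xi)/2$. This is Newton's iteration for $\xi^2+1=0$, classically conjugate to angle doubling \cite{St}. Progress comes from the rare visits of $\xi$ to a small neighborhood of zero, and we show that these visits drive a self-similar Markov process. The use of expanding curves together with approximate martingales follows Dolgopyat's approach to averaging; see \cite{DL}. Here it has to accommodate a singular slow variable and a stopping test that changes the map discontinuously. Laws of the iterated logarithm for increasing self-similar Markov processes themselves are due to Rivero \cite{R}.

Section~\ref{sec:pre} studies the scalar limit process. Section~\ref{sec:main} recalls the method and proves \eqref{eq:main}. Section~\ref{sec:spec} deals with constant forcing terms and with affine systems.

\vspace{2mm}
\noindent{\bf Notation and basic assumptions:}
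The set $C$ is the closed Euclidean unit ball of $\mathbb R^n$, $n\ge2$. The map $F$ is of class $C^3$ near $C$, $F(x_*)=0$, $\|x_*\|=1$, and $F'(x_*)$ is nonsingular. Hence $N_F(x)=x-F'(x)^{-1}F(x)$ is $C^2$ near $x_*$, with $N_F(x_*)=x_*$ and $N_F'(x_*)=0$. The forcing terms are
\[
\theta_k=\theta\vartheta_k,\qquad 0<\theta<1/2,\qquad 0<\vartheta_k\le1,\qquad \vartheta_k^{1/k}\to1 .
\]
We write $\sinc x=(\sin x)/x$. The letters $c$ and $K$ denote positive constants that may change from line to line.

\section{Preliminary results}\label{sec:pre}

In this section we introduce the scalar process that will describe the logarithm of the error. The function
\[
J(\beta)=-\log\sinc 2\beta,\qquad |\beta|<\pi/2,
\]
is even, analytic and convex, and $J(\beta)=\frac23\beta^2+O(\beta^4)$. Let $S$ be the driftless subordinator with $S_0=0$ and generator
\[
\cG f(x)=\frac{\sqrt2}{\pi}\int_0^{\pi/2}\bigl[f(x+J(\beta))-f(x)\bigr]\frac{d\beta}{\sin^2\beta}.
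\]
Its Laplace exponent is
\[
\Phi(p)=\frac{\sqrt2}{\pi}\int_0^{\pi/2}\bigl[1-(\sinc2\beta)^p\bigr]\frac{d\beta}{\sin^2\beta},\qquad \Phi'(0)\approx0.877 .
\]
The substitution $\beta\mapsto\beta/\sqrt p$ gives $\Phi(p)\sim c_0\sqrt p$ as $p\to\infty$, where $c_0^2=4/(3\pi)$.

Under $\PP_x$, let $Y_t=x+S_s$ when $t=\int_0^se^{(x+S_u)/2}du$. This Markov process has generator $\cA=e^{-x/2}\cG$, and it has the law of $x+Y_{te^{-x/2}}$ under $\PP_0$. Put $\mathcal I=\int_0^\infty e^{-S_u/2}du$ and define the positive random variable $Z$ by
\begin{equation}\label{eq:Z}
\E f(Z)=\frac{2}{\Phi'(0)}\,\E\frac{f(\mathcal I)}{\mathcal I},\qquad\text{so that}\qquad
\E Z^k=\frac{2\,(k-1)!}{\Phi'(0)\prod_{j=1}^{k-1}\Phi(j/2)} .
\end{equation}
The moment formula, which we do not use below, follows from \cite{CPY}.

\begin{proposition}\label{pr:Y}
The following statements hold.
\begin{itemize}
\item[a)] Under $\PP_x$, $te^{-Y_t/2}\to Z$ in distribution as $te^{-x/2}\to\infty$.
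\item[b)] As $z\to\infty$, $\log\PP_x(te^{-Y_t/2}\ge z)\le-(1+o(1))z^2/(3\pi)$ uniformly in $x$ and $t$. Asymptotic equality holds if also $te^{-x/2}/z\to\infty$.
\item[c)] Let $\varphi$ be smooth with $\varphi'$ compactly supported, and let $f_s(x)=\E_x\varphi(Y_s-b)$. Then, with $K$ depending only on $\varphi$,
\[
|f_s'|\le K(1+se^{-b/2}),\qquad |f_{s+1}(x)-f_s(x)-\cA f_s(x)|\le Ke^{-x}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
(a) We use the entrance law theorem \cite{BC,BY}. Let $X$ be the self-similar process of index one obtained by Lamperti's time change from a nonlattice subordinator $S'$ with finite mean $m$. The theorem says that, as $X_0\downarrow0$, the variable $1/X_1$ converges in distribution to the probability law $f\mapsto m^{-1}\E[f(\mathcal I')/\mathcal I']$, where $\mathcal I'=\int_0^\infty e^{-S'_u}du$. Apply it to $X=e^{Y/2}$ and $S'=S/2$, and use scaling.

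(b) By scaling we may take $t=z$. The event becomes $\{Y_z\le0\}$, and the extra condition becomes $x\to-\infty$. For $\lambda>0$ and $A\ge0$, put $u=\sqrt\lambda e^{x/2}$ and $f(x)=\exp(-u^2-Au)$. Then $\cA f=-\sqrt\lambda\,\psi_A(u)f$, where
\[
\psi_A(u)=\frac{\sqrt2}{\pi u}\int_0^{\pi/2}\Bigl(1-e^{-u^2(e^J-1)-Au(e^{J/2}-1)}\Bigr)\frac{d\beta}{\sin^2\beta}\ge\frac{\Phi(u^2+Au/2)}{u}.
\]
Fix $\eta>0$. The asymptotics and concavity of $\Phi$ give $\psi_A\ge(1-\eta)c_0$ on $(0,\infty)$ for large $A$. Hence
\[
\PP_x(Y_z\le0)\le\exp\bigl(\lambda+A\sqrt\lambda-(1-\eta)c_0\sqrt\lambda\,z\bigr),
\]
and the choice $\sqrt\lambda=c_0z/2$ proves the upper bound.

Now take $A=0$ and $\tau=\inf\{t:Y_t>0\}$. We have $\psi_0(u)\to c_0$ as $u\to\infty$. So, for $x$ in a fixed interval $[-M',-M]$ and large $\lambda$, the process $e^{pt}f(Y_t)$ with $p=(1+\eta)c_0\sqrt\lambda$ is a submartingale. Optional stopping, justified by the upper bound, gives $\E_xe^{p\tau}\ge\exp(\lambda(1-e^{-M}))$. By (a), for each $M$ there are $s$ and $M'$ with $\PP_x(-M'\le Y_s\le-M)\ge1/2$ for all sufficiently negative $x$. With the Markov property and the upper bound, this yields $\log\E_xe^{p\tau}\sim p^2/c_0^2$ as $p\to\infty$ and $x\to-\infty$. Since $\E_x\tau$ is bounded, $z^{-2}\log\E_xe^{bz\tau}\to\max\{b,0\}^2/c_0^2$ for every real $b$. The G\"artner--Ellis theorem for $\tau/z$ gives the lower bound.

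(c) Write $\varphi_b=\varphi(\cdot-b)$. Differentiating $f_s(x)=\E_0\varphi_b(x+Y_{se^{-x/2}})$ gives $f_s'(x)=\E_x[\varphi_b'(Y_s)-\frac s2\cA\varphi_b(Y_s)]$. Jumps of $S$ larger than $y\ge1$ have intensity $O(e^{-y})$. Thus $|\cG\varphi(x)|\le K\min\{1,e^x\}$ and $|\cA\varphi_b|\le Ke^{-b/2}$. Finally, $\partial_sf_s=\cA f_s$ and $|\partial_s^2f_s(x)|=|\E_x\cA^2\varphi_b(Y_s)|\le Ke^{-x}$.
\end{proof}

\section{The method and its cost analysis}\label{sec:main}

We first recall the method. We then estimate a single step, study the statistics of the steps along an arc of starting points, and finally prove the main theorem.

\subsection{The Newton-CondG method}

The method of \cite{GM} starts from $x_0\in C$ and repeats the following steps while $F(x_k)\neq0$.

\medskip\hrule
\begin{description}
\item[Step 1.] Set $y=N_F(x_k)$, $s_k=y-x_k$ and $z=x_k$.
\item[Step 2.] Call the LO oracle for a maximizer $u$ of $\langle y-z,\cdot\rangle$ on $C$, and set $g=\langle y-z,u-z\rangle$.
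\item[Step 3.] If $g\le\theta_k\|s_k\|^2$, set $x_{k+1}=z$, increase $k$ and go to Step 1. Otherwise replace $z$ by $z+\min\{1,g/\|u-z\|^2\}(u-z)$ and go to Step 2.
\end{description}
\hrule\medskip

We number the updates of $z$ consecutively by a time $t$. A \emph{move} consists of the test in Step 3, a \emph{restart} $y\gets N_F(z)$ if the test is passed, and one update of $z$. Near $x_*$ the test fails immediately after a restart, because then $g\ge(1-o(1))\|s_k\|^2$. A \emph{loop} is the sequence of updates with a given $k$.

Put $a=\|y\|$ and $r=\|y-z\|$, and write
\[
w=y-z=r\bigl(\cos\phi\;y/a+\sin\phi\;\be\bigr),\qquad \be\perp y,\quad\|\be\|=1 .
\]
The angle $\phi$ is signed, and $\be$ is kept fixed during a loop. The oracle returns $u=w/r$, so $g=r(1+r-a\cos\phi)$. Identifying the plane of $y$ and $\be$ with $\mathbb C$, we have
\[
u-z=(1+r)e^{i\phi}-a=e^{i\phi/2}\bigl[(1+r-a)\cos\tfrac\phi2+i(1+r+a)\sin\tfrac\phi2\bigr].
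\]
If the step is not truncated, the new vector $w^+$ is the component of $w$ orthogonal to $u-z$. With $q=a/(1+r)$ and $\kappa=(1-q)/(1+q)$, this gives
\begin{equation}\label{eq:step}
\phi^+=\frac\phi2-\beta,\quad \tan\beta=\kappa\cot\frac\phi2,\quad
\cot\phi^+=\frac{\sin\phi}{q-\cos\phi},\quad r^+=qr\cos\phi^+ .
\end{equation}
We describe the state by $X=(\omega,L,y,\be)$, where
\[
\rho=r\sinc\phi,\qquad L=-\log\rho,\qquad \xi=\phi/\sqrt{2\rho}=\cot\omega,\qquad\omega\in(0,\pi).
\]
By \eqref{eq:step}, $\rho^+=qr\sinc2\phi^+$, that is,
\begin{equation}\label{eq:delta}
\delta:=L^+-L=J(\phi/2-\beta)-J(\phi/2)-\log q .
\end{equation}

\subsection{Estimates for one move}

Let $\gamma>0$ be a small absolute constant. At a large time $t$, we write $A\lesssim B$ if $A\le t^{O(\gamma)}B$ with an absolute constant in the exponent. This notation absorbs constants and powers of $\log t$. Finitely many such exponents occur, and we choose $\gamma$ so that all of them are below $0.01$.

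A state is \emph{admissible} at time $t$ if $|\phi|<\pi/2$, $t^{-2}\lesssim\rho\lesssim t^{-2}$ and $\|y-x_*\|\lesssim t^{-4}$. Since $g=r^2+r(1-a)+ar(1-\cos\phi)$, such a state satisfies
\begin{equation}\label{eq:gap}
1-t^{-1.9}+c\xi^2\le g/\rho^2\le1+t^{-1.9}+K\xi^2 .
\end{equation}
A move from an admissible state is \emph{regular} if it is of one of three kinds:
\begin{itemize}
\item a \emph{quiet} move, which has no restart and $|\xi|\ge t^{-0.9}$;
\item a \emph{jump}, which has no restart and $t^{-1-\gamma}\le|\xi|<t^{-0.9}$;
\item a move with a restart and $t^{-0.9}\le|\xi|\le t^{10\gamma}$.
\end{itemize}
Regular moves are not truncated. Indeed, at the update,
\[
\|u-z\|^2-g=(1-a\cos\phi)(1+r-a\cos\phi)+a^2\sin^2\phi\ge a^2\sin^2\phi-r|1-a|>0 .
\]
Dots denote derivatives along a curve of states. With $D=|\dot\omega|$, consider the cone
\begin{equation}\label{eq:cone}
W:=|\dot L|+t^{3.9}\|\dot y\|+t^{-1/4}\|\dot\be\|\le t^{0.6}(\sin\omega)^{-1/2}D .
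\end{equation}
We also put $J_*=J\circ\arccot$.

\begin{lemma}\label{l:move}
For large $t$, a regular move has the following properties.
\begin{itemize}
\item[a)] We have $\omega^+\equiv2\omega+\upsilon\pmod\pi$ with $|\upsilon|\lesssim t^{-1}$. For a jump, $2\omega-\pi+\upsilon=M_1(2\omega-\pi)$ with $1/2\le M_1\lesssim1$. Otherwise $|\upsilon|\lesssim t^{-0.1}|\sin2\omega|$.
\item[b)] A restart changes $L$ by $\lesssim t^{-2}$ and $\xi$ by a factor $1+o(1)$. An update satisfies
\[
\delta\ge\rho/5,\qquad\bigl|\delta-J_*(\sqrt{2/\rho}\,|\xi|)\bigr|\lesssim t^{-2}.
\]
In particular, the move changes $L$ by $\lesssim\min\{1,t^{-2}(1+\xi^{-2})\}$.
\item[c)] The cone \eqref{eq:cone} at time $t$ is mapped into the cone at time $t+1$. On it, $1\le\dot\omega^+/\dot\omega\lesssim1$ for a jump, and $\dot\omega^+/\dot\omega=2+O(t^{-0.1})$ otherwise.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The increment of $L$.} By symmetry, let $x=\phi/2>0$. We have
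\[
\cot x\,J'(x)=1+\cot x\,(1/x-\cot x)\le1+(1-\cos x)/x^2\le3/2 .
\]
Convexity of $J$, together with $\beta\le\kappa\cot x$ and $-\log q\ge2\kappa$, gives $\delta\ge\kappa/2\ge\rho/5$. Next, $|\beta\phi|\le K\rho$ and $|\cot\beta|\gtrsim1$, so \eqref{eq:delta} gives $|\delta-J(\beta)|\lesssim t^{-2}$. The logarithms of $|\cot\beta|$ and of $\sqrt{2/\rho}\,|\xi|$ differ by $\lesssim\phi^2+t^{-2}$, and
\begin{equation}\label{eq:dJ}
\frac{dJ(\beta)}{d\log|\cot\beta|}=\cos2\beta-\sinc2\beta=O(\beta^2).
\end{equation}
This proves the statements on updates in (b).

In the rest of the proof we use
\[
\mu=\rho(1+\xi^{-2})=\frac{\rho}{\cos^2\omega},\qquad
V=|\dot\xi/\xi|+|\dot L|+t^4\|\dot y\|\le\frac{2D}{|\sin2\omega|}+t^{0.1}W .
\]

\emph{Quiet moves.} Here $\beta^2\lesssim\mu\lesssim t^{-0.2}$. By \eqref{eq:step}, $\xi^+=\frac12e^{\delta/2}(\xi-B/\xi)$, where
\[
B=\frac{\beta\phi}{\rho}=\frac{\beta}{\tan\beta}\cdot\frac{\phi/2}{\tan(\phi/2)}\cdot\frac{\phi}{\sin\phi}\cdot\frac{2\kappa}{r}.
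\]
Hence $\cot\omega^+=(\cos2\omega+\Delta)/\sin2\omega$, and
\begin{equation}\label{eq:ups}
\tan\upsilon=\frac{-\Delta\sin2\omega}{1+\Delta\cos2\omega},\qquad
\Delta=(e^{\delta/2}-1)\cos2\omega+e^{\delta/2}(1-B)\sin^2\omega .
\end{equation}
The logarithmic derivatives of $\phi$, $r$, $\beta$ and $\sin\omega$ are $O(V)$. The terms $\log q$ and $\log(2\kappa/r)$ have size $\lesssim t^{-2}$ and derivatives of size $\lesssim t^{-2}V$. The difference $J(\phi/2-\beta)-J(\phi/2)$ is $\beta(\beta-\phi)$ times a smooth function. Also $\phi^2\sin^2\omega\le2\rho$. Therefore
\[
|\delta|+|\Delta|\lesssim\mu,\qquad|\dot\delta|+|\dot\Delta|\lesssim\mu V .
\]
It follows that $|\upsilon|\lesssim\mu|\sin2\omega|\lesssim t^{-1.1}$ and, on the cone, $|\dot\upsilon|\lesssim\mu D+\mu|\sin2\omega|V\lesssim t^{-0.2}D$. Moreover, $\mu|\sin2\omega|^{-1/2}\lesssim t^{1/4}$, so
\[
W^+\le W+|\dot\delta|\le(\sqrt2+o(1))\,t^{0.6}|\sin2\omega|^{-1/2}D .
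\]
The right side of \eqref{eq:cone} at the new state is the same expression with $2$ in place of $\sqrt2$. This proves (a) and (c) for quiet moves.

\emph{Jumps.} On the cone, $V=(1+o(1))|\dot\xi/\xi|$. The third formula in \eqref{eq:step} gives
\begin{equation}\label{eq:jump}
\cot\phi^+=-\sqrt{2/\rho}\;\xi\,e^{R},\qquad
\tan\omega^+=\sqrt{2qr}\,H(\phi^+),\qquad H(x)=\frac{\sqrt{\sinc2x}}{x},
\end{equation}
with $|R|\lesssim t^{-1.8}$ and $|\dot R|\lesssim t^{-1.8}V$. Define
\[
M(x)=H(x)\tan x=\Bigl(\frac{\sinc^3x}{\cos x}\Bigr)^{1/2},\qquad
\chi(x)=\frac{d\log|H(x)|}{d\log|\cot x|}=\frac{3\sinc2x-\cos2x}{2}.
\]
Evaluating these at $\phi^+$, we get
\[
\tan\omega^+=-2M\xi\,(1+O(t^{-1.7})),\qquad\dot\omega^+=(1+o(1))\,2\chi M\dot\omega .
\]
We have $M\ge1$, because $\sinc^3x\ge(1-x^2/6)^3\ge1-x^2/2+x^4/24\ge\cos x$. We have $2\chi\ge1+\cos^2x$, because $\sinc2x\ge\cos^2x$. Since $M\to\infty$ at $\pm\pi/2$, it follows that $\inf2\chi M>1$. As $|\cot\phi^+|\gtrsim1$, we also have $M-1\lesssim|\phi^+|\le K\min\{1,\sqrt\rho/|\xi|\}$. This proves (a) and the bounds on $\dot\omega^+/\dot\omega$. By \eqref{eq:dJ}, $W^+\le W+KV\lesssim tD$. On the other hand $\sin\omega^+\lesssim t^{-0.9}$, so the new right side of \eqref{eq:cone} is $\gtrsim t^{1.05}D$.

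\emph{Restarts.} Tildes denote the state after $y$ has been replaced by $\tilde y=N_F(z)$. Here $|\phi|\lesssim t^{-1}$ and, on the cone, $W\lesssim t^{0.6}D$. Thus $\|\dot y\|\lesssim t^{-3.3}D$, $\|\dot\be\|\lesssim t^{0.85}D$ and $\|\dot w\|+\|\dot z\|\lesssim t^{-1.4}D$. Since $N_F'(x_*)=0$,
\[
\|\tilde y-y\|\lesssim t^{-4},\qquad\|\dot{\tilde y}\|\lesssim t^{-3.4}D .
\]
Near $\phi=0$, $\rho$ is a smooth function of $(w,y)$, homogeneous of degree one in $w$. Hence $|\tilde L-L|\lesssim t^{-2}$ and
\[
|\dot{\tilde L}-\dot L|\lesssim t^2(\|\dot y\|+\|\dot{\tilde y}\|)+\|\dot w\|\lesssim t^{-1.3}D .
\]
The component of $w$ orthogonal to $y$ is $\sqrt2\rho^{3/2}\xi\be$. The restart changes it by $\lesssim t^{-4}$ and its derivative by $\lesssim t^{-3.3}D$. Consequently,
\[
\tilde\xi\tilde\be=\xi\be+\mathbf h,\qquad\|\mathbf h\|\lesssim t^{-1},\qquad\|\dot{\mathbf h}\|\lesssim t^{-0.3}D .
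\]
Choose $\tilde\xi$ with the sign of $\xi$. Then $|\tilde\xi-\xi|+|\xi|\,\|\tilde\be-\be\|\lesssim t^{-1}$. Differentiating the last identity and taking components along and orthogonal to $\tilde\be$, we obtain
\[
|\dot{\tilde\xi}-\dot\xi|\lesssim t^{-0.15}D,\qquad
\|\dot{\tilde\be}\|\le(1+o(1))\|\dot\be\|+t^{0.81}D .
\]
So $\dot{\tilde\omega}/\dot\omega=1+O(t^{-0.1})$, and \eqref{eq:cone} holds after the restart up to a factor $1+o(1)$. The estimates for quiet moves tolerate this factor and the weaker bound $|\tilde\xi|\ge t^{-0.9}/2$. Applying them to the subsequent update completes the proof.
\end{proof}

\subsection{Statistics along an arc}\label{sec:arc}

A \emph{starting arc} with constant $K_0$ is a $C^2$ curve of admissible states, parametrized by a compact interval $I$ and assigned an initial time $t_0$, which has $y=N_F(z)$, satisfies \eqref{eq:cone} with $D>0$, and obeys
\begin{gather*}
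|L-2\log t_0|\le K_0,\qquad\max D\le K_0\min D,\\
\|\ddot X\|\le t_0^{K_0}D^2,\qquad\max\sin\omega\le K_0|\omega(I)| .
\end{gather*}
Throughout, $t_0$ is large in terms of $K_0$, $F$ and $\{\theta_k\}$, and $\PP$ is normalized Lebesgue measure on $I$. Put $m_t=\log^3t$ and $t^-=\lfloor t-2m_t\rfloor$.

We follow the arc by means of very short intervals, called \emph{cells}. To \emph{cut} an interval at time $t$ is to divide it into the least number of pieces of equal $\omega_t$-length at most $2^{-m_t}$. Cutting $I$ at time $t_0$ gives the cells of generation $t_0$. A cell of generation $t$ is discarded by the first of the following rules that applies.
\begin{itemize}
\item[{\bf D1.}] For some $j\le t^-$, its ancestor of generation $j$ contains a point with $|L_j-2\log j|>\gamma\log j$.
\item[{\bf D2.}] The test at time $t$ has both outcomes on the cell.
\item[{\bf D3.}] Some point of the cell has $|\xi_t|<t^{-1-\gamma}$, or has $|\xi_t|<t^{-0.9}$ together with a restart at time $t$ or a jump in $[t^-,t)$.
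\end{itemize}
The remaining cells are cut at time $t+1$. Let $\Lambda_t$ be the union of the cells of generation $t$, let $\Lambda_\infty=\bigcap_t\Lambda_t$, and let $\zeta\le\infty$ be the last $t$ for which a point lies in $\Lambda_t$. Let $\cF_t$ be the $\sigma$-field generated by the cells of generations at most $t$.

\begin{lemma}\label{l:cell}
The following statements hold on $\Lambda_t$.
\begin{itemize}
\item[a)] All states up to time $t$ are admissible and satisfy \eqref{eq:cone}, all earlier moves are regular, and $L_t\ge L_j-j^{-0.8}$ for $j\le t$.
\item[b)] There have been at most $10\log t$ restarts. Any $5m_t$ consecutive moves in $[t/2,t)$ include at most three jumps and four restarts. Any $K\log t$ consecutive times up to $t$ include one with $|\xi|\le1$.
\item[c)] On a cell of generation $t$, the quantities $\log D_t$, $\log\|s_k\|$, $g/(\vartheta_k\|s_k\|^2)$, and $\xi_j$, $L_j$ for $j\le t$, vary by at most $2^{-m_t/2}$.
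\end{itemize}
\end{lemma}

\begin{proof}
We prove (a) and (b) together by induction. The inequality for $L$ follows from Lemma~\ref{l:move}(b), and with D1 it gives $\rho_t\le2t^{-2+\gamma}$. By D3 there is at most one jump in $[(t-1)^-,t)$. Since $e^{-J_*(x)}\ge c\min\{1,x\}$, this jump multiplies $\rho$ by at least $ct^{-3\gamma/2}$. Hence $\rho_t\ge t^{-2-3\gamma}$.

At a restart, the new Newton step has length $(1+o(1))\rho$. By \eqref{eq:gap} and $\theta_k<1/2$, $L$ increases by at least $1/3$ before the next restart. This bounds the number of restarts, and so $\theta_k\ge t^{-\gamma}$. Within $5m_t$ moves such an increase requires a jump, and D3 allows at most three jumps. While $|\xi|>1$, each move multiplies $\sin\omega$ by at least $1.4$, and $\sin\omega\ge t^{-2}$. This proves (b).

Either the current loop began during the last $K\log t$ moves, or its test failed during these moves at a time with $|\xi|\le1$. In both cases $\|s_k\|\le t^{-2+2\gamma}$. Thus $\|y-x_*\|\le K\|s_k\|^2\lesssim t^{-4}$. If the test is passed at time $t$, then \eqref{eq:gap} gives $|\xi_t|\le Kt^{5\gamma}$. So the next move is regular unless the cell is discarded, and the induction is complete.

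For (c), extend the moves off the manifold $\{\be\perp y,\ \|\be\|=1\}$ by a smooth retraction. Their first and second derivatives in $X$ are at most $t^K$. A tangent vector of norm one is the difference of two vectors of the cone with norm at most $t^K$, and $\|\dot X\|\le t^KD$ on the cone. By Lemma~\ref{l:move}(c) and the separation of jumps, the differential of the composite move from time $j$ to time $t$ therefore has norm at most $t^K2.1^{t-j}$. For the same reasons, $D_t\ge c\,1.9^{t-j}D_j$. The chain rule gives
\[
\|\ddot X_t\|\le t^K\sum_{j\le t}2.1^{t-j}D_j^2\le t^{K+1}D_t^2 .
\]
Each quantity in (c) thus has derivative at most a power of $t$ with respect to $\omega_t$. The cell has $\omega_t$-length at most $2^{-m_t}$, and (c) follows.
\end{proof}

Since $D_t$ is nondecreasing, a cell of generation $t$ has $\omega_t$-length at least $2^{-m_t-1}$.

The next lemma removes the discontinuities from a short stretch of the iteration. A \emph{pattern} marks at most three times in $[t,t+5m_t)$ for jumps and at most four others for restarts. It prescribes a regular move with restart at the latter, a quiet move or a jump at the former, and a quiet move elsewhere. The number of patterns is $\lesssim1$.

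\begin{lemma}\label{l:shadow}
Let $Q$ be a cell of generation $t$, or let $Q=I$ and $t=t_0$. For each pattern there are continuous monotone functions $\hat\omega_j:Q\to\mathbb R$, $t\le j\le t+5m_t$, such that $\hat\xi_j:=\cot\hat\omega_j$ equals $\xi_j$ at every point whose moves in $[t,j)$ follow the pattern. They have the following properties, where $0<\alpha\le1$ and $\alpha_0=v^{-0.2}$.
\begin{itemize}
\item[a)] If $Q$ is a cell and $v\ge t+1.5m_t$, then $\PP(|\hat\xi_v|\le\alpha\mid Q)\lesssim\alpha$. For the empty pattern, $\hat\omega_v$ modulo $\pi$ has conditional density $(1+O(t^{-0.08}))/\pi$.
\item[b)] If $t\le u<v$, then $\PP(|\hat\xi_u|\le\alpha_0,\,|\hat\xi_v|\le\alpha\mid Q)\lesssim\alpha\,\PP(|\hat\xi_u|\le2\alpha_0\mid Q)$.
\item[c)] If $Q=I$, then $\PP(|\hat\xi_v|\le\alpha)\lesssim\alpha$ for every $v$.
\end{itemize}
\end{lemma}

\begin{proof}
Run the prescribed moves, ignoring the test. Let $E_j\subset Q$ be the set on which $|\xi|$ was in the prescribed range at all times in $[t,j)$. As in Lemma~\ref{l:cell}, the states remain admissible on $E_j$. Start with $\hat\omega_t=\omega_t$. Suppose that $\hat\omega_j$ has been built, and that each gap between consecutive components of $E_j$ contains a point where $\hat\omega_j\in\pi\mathbb Z$.

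The set $E_{j+1}$ is obtained from $E_j$ by deleting the $\hat\omega_j$-preimages of intervals centered in $\frac\pi2\mathbb Z$. Extend the function $\upsilon$ of Lemma~\ref{l:move} from $E_{j+1}$ to $Q$, making it affine in $\hat\omega_j$ on the gaps and constant beyond the extreme components (zero if $E_{j+1}$ is empty). Put $\hat\omega_{j+1}=2\hat\omega_j+\upsilon$.

Each gap of $E_{j+1}$ contains a point where $\hat\omega_j\in\frac\pi2\mathbb Z$. If neither endpoint makes a jump, then $\upsilon$ has slope of size $\lesssim t^{-0.1}$ on the gap, by Lemma~\ref{l:move}(a). If an endpoint makes a jump, there are two cases. If the gap contains a gap of $E_j$, its $\hat\omega_j$-length is at least one and the slope has size $\lesssim t^{-1}$. Otherwise it is a single interval $\{|\xi_j|<j^{-1-\gamma}\}$, and $\hat\omega_{j+1}$ has slope between $1$ and $t^{O(\gamma)}$ there. At the endpoints of a gap, adding $\upsilon$ never moves $2\hat\omega_j$ across $\pi\mathbb Z$. Hence the inductive hypothesis persists.

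We have obtained $|\hat\omega_{j+1}-2\hat\omega_j|\lesssim t^{-1}$ and $d\hat\omega_{j+1}/d\hat\omega_j=2+O(t^{-0.09})$, except that at the times marked for jumps this derivative lies between $1$ and $t^{O(\gamma)}$. So the derivative of $\hat\omega_v$ is constant on $Q$ up to a factor $t^{O(\gamma)}$. For a cell and the empty pattern, Lemma~\ref{l:cell}(c) improves this factor to $1+O(t^{-0.08})$. In particular, on any interval of $\hat\omega_v$-length $\gtrsim1$, the set $\{|\hat\xi_v|\le\alpha\}$ has relative measure $\lesssim\alpha$.

In (a), $Q$ has $\hat\omega_v$-length at least $c2^{m_t/2}$, and both claims follow. If the event in (b) is nonempty, approximate doubling forces $2^{v-u}\alpha_0\ge c$. A component of $\{|\hat\xi_u|\le2\alpha_0\}$ that meets the event either has $\hat\omega_u$-length at least $\alpha_0/2$, and hence $\hat\omega_v$-length at least $c$, or is all of $Q$. In the latter case we apply (a) or (c); accordingly, for a cell, (b) is asserted and used only under the condition $v\ge t+1.5m_t$ of (a). If the event in (c) is nonempty, then $2^{v-t_0}\max\sin\omega_{t_0}\gtrsim1$, because $\sin\omega_{t_0}\ge c/t_0$. Hence $I$ has $\hat\omega_v$-length $\gtrsim1$.
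\end{proof}

Let $t_1=t_0+\lceil4.5m_{t_0}\rceil$ and $v\ge t_1$. Let $A_v\in\cF_{v^-}$ be the union of the cells of generation $v^-$ whose descendants are not subject to D1 at time $v$. Then $\Lambda_{v+1}\subset A_v$. On each of these cells, $\hat\xi_u$ now refers to the empty pattern. Call a cell of generation $t$ \emph{critical} if $\rho_t^2\le(1+t^{-1.5})\theta_k\|s_k\|^2$ at one of its points. Let $B_v$ be the set of points of $A_v$ whose cell of generation $v^-$ is critical, or for which $|\hat\xi_u|\le\alpha_0$ for some $u\in[v^-,v)$.

Lemma~\ref{l:move}(b), Lemma~\ref{l:cell}(c) and \eqref{eq:gap} give the following fact by induction on $u$.
\begin{itemize}
\item[($*$)] Suppose that a point lies in a noncritical cell of $A_v$, that $u\le v$, and that $|\hat\xi_j|>\alpha_0$ for $v^-\le j<u$. Then the point lies in $\Lambda_u$, $\xi_u=\hat\xi_u$, $|L_u-L_{v^-}|\lesssim v^{-1.6}$, and the test fails throughout its cell at each time in $[v^-,u]$.
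\end{itemize}

\begin{lemma}\label{l:bad}
There are numbers $d_v$ with $\sum_{T\le v\le2T}d_v\lesssim T^{0.8}$ such that, for $0<\alpha\le1$,
\[
\PP(B_v)\le d_v,\qquad\PP(B_v,\,|\hat\xi_v|\le\alpha)\le d_v\alpha,\qquad\PP(B_v\cap\Lambda_v,\,|\xi_v|\le\alpha)\le d_v\alpha .
\]
\end{lemma}

\begin{proof}
Condition on generation $(v^-)^-$ and sum Lemma~\ref{l:shadow} over all patterns. For $v^-\le u<v$ this gives
\[
\PP(\Lambda_u,\,|\xi_u|\le2\alpha_0)\lesssim\alpha_0,\qquad
\PP(\Lambda_v,\,|\xi_u|\le\alpha_0,\,|\xi_v|\le\alpha)\lesssim\alpha_0\alpha .
\]
On a noncritical cell, apply ($*$) at the first time when $|\hat\xi_u|\le2\alpha_0$, or $|\hat\xi_u|\le\alpha_0$, respectively. Using also Lemma~\ref{l:shadow}(b), we see that the noncritical cells contribute $\lesssim\alpha_0$, $\alpha_0\alpha$ and $\alpha_0\alpha$ to the three probabilities. Let $p_t$ be the measure of the critical cells of generation $t$. By Lemma~\ref{l:shadow}(a), summed over patterns, the critical cells contribute $\lesssim p_{v^-}$, $p_{v^-}\alpha$ and $p_{v^-}\alpha$. It remains to prove that $\sum_{T/2\le t\le2T}p_t\lesssim T^{0.8}$.

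Call a critical cell \emph{deep} if $\rho_t^2\le(1-T^{-1.2})\theta_k\|s_k\|^2$ throughout it. Each update increases $L$ by $\gtrsim T^{-2}$, and there are $O(\log T)$ loops. So each point spends $\lesssim T^{0.8}$ times in critical cells that are not deep.

On a deep cell, \eqref{eq:gap} shows that the current loop ends as soon as $|\xi|\le T^{-0.7}$. By Lemma~\ref{l:shadow}(a), with conditional probability at least $cT^{-0.7}$ the empty pattern reaches such a value within $2m_t$ moves. A restart or a discard then occurs within these moves. Each point undergoes $O(\log T)$ restarts and at most one discard, and each of these accounts for $O(m_T)$ values of $t$. Hence the expected number of times spent in deep cells is $\lesssim T^{0.7}$.
\end{proof}

We can now compare $L_t$ with the process of Section~\ref{sec:pre}. Define
\[
\cA_vf(x)=\frac2\pi\int_{v^{-1-\gamma}}^\infty\bigl[f\bigl(x+J_*(\sqrt2e^{x/2}\xi)\bigr)-f(x)\bigr]d\xi .
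\]
With lower limit $0$, the substitution $\cot\beta=\sqrt2e^{x/2}\xi$ turns this into $\cA f(x)$. Hence $|\cA_vf-\cA f|\le2v^{-1-\gamma}\sup|f|$, and $0\le\cA_vf\le\cA f$ for nondecreasing $f$.

\begin{lemma}\label{l:dynkin}
There are numbers $\eta_v$ with $\sum_{T\le v\le2T}\eta_v\le T^{-0.05}$ such that, for $v\ge t_1$:
\begin{itemize}
\item[a)] if $|f|+|f'|\le1$, where $f$ may depend on the cell of generation $v^-$, then
\[
\bigl|\E\bigl[f(L_{v+1})-f(L_v)-\cA_vf(L_v);\,\Lambda_{v+1}\bigr]\bigr|\le\eta_v;
\]
\item[b)] $\E\bigl[|L_{v+1}-L_v|+\sqrt{\rho_v};\,\Lambda_{v+1}\cap B_v\bigr]\le\eta_v$;
\item[c)] rule D3 removes measure at most $\eta_v+Kv^{-1-\gamma}$ at time $v$.
\end{itemize}
\end{lemma}

\begin{proof}
Lemma~\ref{l:bad} shows that the integral of $\min\{1,v^{-2}(1+\xi_v^{-2})\}$ over $B_v\cap\Lambda_v$ is $\lesssim d_v/v$. The same holds for $\hat\xi_v$ over $B_v$. With Lemma~\ref{l:move}(b), this proves (b).

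On each cell of $A_v$ fix a value $x$ of $L_{v^-}$, and put
\[
h(\xi)=\bigl[f\bigl(x+J_*(\sqrt2e^{x/2}|\xi|)\bigr)-f(x)\bigr]\one\{|\xi|\ge v^{-1-\gamma}\}.
\]
By ($*$), a point of $A_v\setminus B_v$ lies in $\Lambda_{v+1}$ exactly when $|\xi_v|\ge v^{-1-\gamma}$ throughout its cell of generation $v$. Outside a set of measure $O(2^{-m_v/2})$, this means $|\hat\xi_v|\ge v^{-1-\gamma}$. At such a point, $f(L_{v+1})-f(L_v)$ differs from $h(\hat\xi_v)$ by $\lesssim v^{-1.6}$. Splitting the integral at $\xi=1$ gives the same bound for $|\cA_vf(L_v)-\cA_vf(x)|$. By Lemma~\ref{l:shadow}(a), $\hat\xi_v$ has the Cauchy density up to a factor $1+O(v^{-0.08})$, so
\[
\bigl|\E[h(\hat\xi_v)\mid\cF_{v^-}]-\cA_vf(x)\bigr|\lesssim v^{-1.08}\quad\text{on }A_v .
\]
Since $|\cA_vf(x)|\lesssim1/v$, the total error in (a) is $\lesssim d_v/v+v^{-1.08}$. Finally, D3 removes measure at most $Kv^{-1-\gamma}$ outside $B_v$ and at most $2d_vv^{-0.9}$ inside it.
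\end{proof}

\begin{lemma}\label{l:surv}
We have $\E[e^{L_{t\wedge\zeta}/2};\Lambda_{t_1}]\le Kt$ for $t\ge t_1$. For $T\ge t_0$, rules D1 and D3 remove total measure at most $KT^{-\gamma/3}$ at times $t\ge T$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:shadow}(c), summed over patterns, the points with $|\xi_v|\le2v^{-0.9}$ for some $v\le t_1\wedge\zeta$ have measure $\lesssim t_0^{-0.9}$. At all other points, $L$ changes by $o(1)$ up to time $t_1$, and neither D1 nor D3 applies. In particular, the first claim holds for $t=t_1$.

Apply Lemma~\ref{l:dynkin}(a) to $e^{x/2}$, truncated at a height $v^{1+O(\gamma)}$ that is not reached at times $v$ and $v+1$. Since $\cA e^{x/2}$ is a finite constant, the expected increment at time $v$ is at most $K+v^{1+O(\gamma)}\eta_v$. Summation proves the first claim.

Lemma~\ref{l:dynkin}(c) deals with D3. Suppose that D1 applies at a time in $[T,2T]$, with $T\ge t_1$. If $L$ was too large, then $e^{L_\zeta/2}\ge cT^{1+\gamma/2}$, which has probability at most $KT^{-\gamma/2}$. If $L$ was too small, then $\rho_{t_0}\ge cT^{-2+\gamma}$, which forces $T\ge4t_1$, and $\rho_u\ge cT^{-2+\gamma}$ for all $u\le T/2$. Let $f$ be a nondecreasing truncation of the identity outside $[0,3\log T]$. By Lemma~\ref{l:dynkin}(a),
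\[
\sum_{T/4\le u<T/2}\E[\cA_uf(L_u);\Lambda_{u+1}]\le K\log T .
\]
On the event considered, $\cA_uf(L_u)\ge c\sqrt{\rho_u}\ge cT^{-1+\gamma/2}$ for these $u$. So its probability is at most $KT^{-\gamma/2}\log T$. Summing over dyadic intervals completes the proof.
\end{proof}

\subsection{Cost of the Newton-CondG method}

\begin{definition}
A measurable set of starting points is \emph{typical} if the second relation in \eqref{eq:main} holds almost everywhere on it, and the first holds under every absolutely continuous probability measure carried by it. For subsets of an arc, these notions refer to Lebesgue measure on the parameter interval.
\end{definition}

Countable unions of typical sets are typical. By Fubini's theorem and dominated convergence, so is a measurable set that is typical on almost every arc of a smooth foliation.

\begin{proposition}\label{pr:arc}
If a starting arc satisfies $\sum_tt\,\PP(\text{\rm D2 applies at time }t)<\infty$, then $\Lambda_\infty$ is typical.
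\end{proposition}

\begin{proof}
Let $\varphi$, $b$ and $f_s$ be as in Proposition~\ref{pr:Y}(c). Suppose that $\sqrt t\le t'\le t$ and $te^{-b/2}\le\log t$, and let $E\in\cF_{(t')^-}$. We have
\[
f_{t-v-1}(L_{v+1})-f_{t-v}(L_v)=f_{t-v-1}(L_{v+1})-f_{t-v-1}(L_v)-\cA f_{t-v-1}(L_v)+O(\rho_v).
\]
Integrate over $E\cap\Lambda_{v+1}$, sum over $t'\le v<t$, and apply Lemma~\ref{l:dynkin}(a). Lemma~\ref{l:surv} and the hypothesis give $\PP(t'\le\zeta<\infty)=O(t^{-\gamma/6})$. We obtain, uniformly in $E$,
\begin{equation}\label{eq:transfer}
\E[\varphi(L_t-b);E\cap\Lambda_t]=\E[f_{t-t'}(L_{t'});E\cap\Lambda_{t'}]+O(t^{-\gamma/6}).
\end{equation}

\emph{Limit law.} Take $b=2\log t$ and $t'=\lceil\sqrt t\,\rceil$. By Proposition~\ref{pr:Y}(a), $f_{t-t'}(L_{t'})\to\E\varphi(-2\log Z)$ uniformly on $\Lambda_{t'}$. The cells shrink to points, so every measurable subset of $\Lambda_\infty$ can be approximated in measure by finite unions of cells. Hence $t\sqrt{\rho_t}\to Z$ in distribution under every absolutely continuous law on $\Lambda_\infty$.

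\emph{Upper bound.} Fix a small $\eta>0$ and keep $t'=\lceil\sqrt t\,\rceil$. Choose $\one_{(-\infty,-\eta]}\le\varphi\le\one_{(-\infty,0]}$, and define $b$ by $t^2e^{-b}=3\pi(1+\eta)\log\log t$. Proposition~\ref{pr:Y}(b) and \eqref{eq:transfer} give $\PP(\Lambda_t,\,L_t\le b-\eta)\le(\log t)^{-1-\eta/2}$ for large $t$. Apply the Borel--Cantelli lemma along $t=\lceil(1+\eta)^i\rceil$, interpolate by Lemma~\ref{l:cell}(a), and let $\eta\to0$. This proves the upper bound in
\begin{equation}\label{eq:lil}
\limsup_{t\to\infty}\frac{t^2\rho_t}{\log\log t}=3\pi\quad\text{almost everywhere on }\Lambda_\infty .
\end{equation}

\emph{Lower bound.} Let $t=\tau_i=\lceil\exp(i^{1+\eta})\rceil$ and $t'=2\tau_{i-1}$. Choose $\one_{(-\infty,0]}\le\varphi\le\one_{(-\infty,\eta]}$, and define $b$ by $t^2e^{-b}=3\pi(1-2\eta)\log\log t$. By Lemma~\ref{l:surv}, $e^{L_{t'}/2}\le i^2t'$ on $\Lambda_{t'}$ outside a set of measure $O(i^{-2})$. Where this inequality holds, the equality case of Proposition~\ref{pr:Y}(b) gives $f_{t-t'}(L_{t'})\ge1/i$ for large $i$. Let $E_i$ be the union of the cells of generation $\tau_i$ that meet $\{L_{\tau_i}\le b+\eta\}$. Since \eqref{eq:transfer} holds for all $E\in\cF_{\tau_{i-1}}$,
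\[
\PP(E_i\mid\cF_{\tau_{i-1}})\ge i^{-1}\one_{\Lambda_{\tau_{i-1}}}-R_i,\qquad R_i\ge0,\qquad\sum_i\E R_i<\infty .
\]
By L\'evy's conditional Borel--Cantelli lemma, almost every point of $\Lambda_\infty$ lies in infinitely many $E_i$. Letting $\eta\to0$ proves \eqref{eq:lil}.

\emph{Oracle calls.} On $\Lambda_\infty$, producing $z_t$ takes $t-t_0+O(\log t)$ calls, and $\|z_t-x_*\|\sim r_t\ge\rho_t$. Moreover, $r_t\sim\rho_t$ whenever $|\xi_t|\le1$, which happens at least once in every $K\log t$ moves. By Lemma~\ref{l:cell}(a), for each $\eta>0$ and all large $t$,
\begin{align*}
\rho_t\le(1-\eta)\varepsilon&\ \Longrightarrow\ \cN(\varepsilon)\le(1+\eta)t,\\
\rho_t\ge(1+\eta)\varepsilon&\ \Longrightarrow\ \cN(\varepsilon)\ge(1-\eta)t .
\end{align*}
Since $\log\log(1/\rho_t)\sim\log\log t$, the two statements proved for $\rho_t$ give \eqref{eq:main}.
\end{proof}

We are now ready for the main result.

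\begin{theorem}\label{th:main}
Let $F$ and $\{\vartheta_k\}$ satisfy the basic assumptions. For every $\theta\in(0,1/2)$ outside a set of Hausdorff dimension zero, there is a measurable set $G\subset C$ with
\[
\lim_{\varrho\downarrow0}\frac{\operatorname{vol}(G\cap B(x_*,\varrho))}{\operatorname{vol}(C\cap B(x_*,\varrho))}=1
\]
such that the Newton-CondG method has the following properties.
\begin{itemize}
\item[a)] If $x_0$ has any probability density on $G$, then $\sqrt\varepsilon\,\cN(\varepsilon)$ converges in distribution, as $\varepsilon\downarrow0$, to the variable $Z$ of \eqref{eq:Z}.
\item[b)] For almost every $x_0\in G$,
\[
\limsup_{\varepsilon\downarrow0}\frac{\cN(\varepsilon)}{\sqrt{\varepsilon^{-1}\log\log(1/\varepsilon)}}=\sqrt{3\pi}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Fix a small $\sigma_0>0$. For small $\varrho$ and a unit vector $\be_0\perp x_*$, consider the curve in $C$ given by
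\[
x_0(\sigma)=x_*-\varrho(\cos\sigma\,x_*+\sin\sigma\,\be_0),\qquad\sigma_0\le\sigma\le\pi/2-\sigma_0,
\]
with $t_0=\lceil\varrho^{-1/2}\rceil$. In the $C^2$ norm with respect to $\sigma$, we have $y-x_*=O(\varrho^2)$, and each of $r/\varrho-1$, $\phi-\sigma$ and $\be-\be_0$ is $O(\varrho)$. So $D$ and $\sin\omega$ are of order $1/t_0$, and $W=O(1)$. The right side of \eqref{eq:cone} is of order $t_0^{0.1}$. Thus the curve is a starting arc, with $K_0$ depending only on $\sigma_0$.

We control D2 through the choice of $\theta$. Prescribe a number $i\le t$ of updates and at most $10\log t$ restart times among them. The resulting value of $g/(\vartheta_k\|s_k\|^2)$ is, where defined, a measurable function of $x_0$ that does not involve $\theta$. Let $\nu_t$ be the sum of the images of Lebesgue measure on $C$ under all these functions. Its mass is at most $e^{11\log^2t}$ for large $t$. By Lemma~\ref{l:cell}, the starting points removed by D2 at time $t$ have volume at most
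\[
\nu_t\bigl([\theta-2^{-m_t/2},\,\theta+2^{-m_t/2}]\bigr).
\]
The values of $\theta$ for which this exceeds $e^{-\log^2t}$ can be covered by $Ke^{12\log^2t}$ intervals of length $2^{-m_t/2}$. Since $m_t=\log^3t$, those for which this happens for infinitely many $t$ form a set of Hausdorff dimension zero.

Fix any other $\theta$. By Fubini's theorem, almost every arc satisfies the hypothesis of Proposition~\ref{pr:arc}. So the union of the sets $\Lambda_\infty$ is typical. Inside $B(x_*,\varrho)$, rule D2 removes volume at most $\sum_{t\ge\varrho^{-1/2}}e^{-\log^2t}=o(\varrho^n)$. By Lemma~\ref{l:surv}, D1 and D3 also remove volume $o(\varrho^n)$. The arcs miss only a fraction $O(\sigma_0)$ of $C\cap B(x_*,\varrho)$. We obtain $G$ by taking the union over a sequence $\sigma_0\downarrow0$.
\end{proof}

\section{Results for constant forcing terms and affine systems}\label{sec:spec}

We now specialize the analysis in two directions. For $\theta_k\equiv\theta$, the ratio guaranteed in \cite{GM} is $\sqrt{2\theta}$, and our first result gives the true root rate. Let $U(\ell)=\int_0^\infty\PP(S_s\le\ell)\,ds$ be the mean time that $S$ takes to pass $\ell$. The function $U$ is continuous, because the L\'evy measure of $S$ is infinite.

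\begin{theorem}\label{th:rate}
In Theorem~\ref{th:main}, let $\vartheta_k\equiv1$ and put $\ell=\frac12\log(1/\theta)$. Then, for almost every $x_0\in G$,
\[
\lim_{k\to\infty}\|x_k-x_*\|^{1/k}=\exp\bigl(-\Phi'(0)\,U(\ell)\bigr)<\sqrt\theta .
\]
\end{theorem}

\begin{proof}
Work on an arc as in Proposition~\ref{pr:arc}. Let $b_v=-\log\|s_k\|$, where $k$ is the loop that performs update $v$. Let $h$ be smooth with $h'$ and $h''$ bounded. We claim that almost everywhere on $\Lambda_\infty$, along $t=2^i$,
\begin{equation}\label{eq:lln}
\sum_{v<t}\bigl[h(L_{v+1}-b_v)-h(L_v-b_v)-\sqrt{\rho_v}\,\cG h(L_v-b_v)\bigr]=o(\log t).
\end{equation}
Outside $B_v$ there is no restart in $[v^-,v]$. By Lemmas~\ref{l:cell}(c) and \ref{l:dynkin}(b), we may therefore replace $b_v$ by a fixed value of $-\log\|s_k\|$ on the cell of generation $v^-$. This changes the series by an absolutely convergent one.

Let $\Xi_i$ be the sum of the modified terms over $2^i\le v<2^{i+1}\wedge\zeta$. Set it to zero unless $2^i\sqrt\rho\le\log i$ throughout the cell of generation $(2^i)^-$. By \eqref{eq:lil}, this condition eventually holds. We have
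\[
|\Xi_i|\le K\log i+K\max\{0,\,L_{2^{i+1}\wedge\zeta}-2i\log2\},
\]
so $\E\Xi_i^2\le K\log^2i$ by Lemma~\ref{l:surv}. Lemma~\ref{l:dynkin}(a), applied to a truncation of $h$ of size $O(\log v)$, gives $\sum_i\E|\E[\Xi_i\mid\cF_{2^{i-1}}]|<\infty$. Up to summable errors, $\Xi_i$ is $\cF_{2^{i+1}}$-measurable. The strong law for martingale differences, applied separately to even and odd $i$, proves \eqref{eq:lln}.

Write $\Sigma_t=\sum_{v<t}\sqrt{\rho_v}$, and let $k_t$ be the number of restarts before time $t$. The choice $h(x)=x$ gives $L_t=\Phi'(0)\Sigma_t+o(\log t)$. Next take $h(x)=\E\int_0^\infty\psi(x+S_s)\,ds$ for a smooth step function $\psi$, so that $\cG h=-\psi$. During a complete loop, $L-b$ goes from $o(1)$ to at least $\ell-o(1)$.

If $\one_{(-\infty,\ell-2\eta]}\le\psi\le\one_{(-\infty,\ell-\eta]}$, each loop lowers $h$ by at least $U(\ell-2\eta)-o(1)$. If $\one_{(-\infty,\ell+\eta]}\le\psi\le\one_{(-\infty,\ell+2\eta]}$, each loop lowers $h$ by at most $U(\ell+2\eta)+o(1)$, and $\psi(L_v-b_v)=1$ outside $B_v$. Hence \eqref{eq:lln} and Lemma~\ref{l:dynkin}(b) give
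\[
k_tU(\ell-2\eta)-o(\log t)\le\Sigma_t\le k_tU(\ell+2\eta)+o(\log t).
\]
Therefore $L_t/k_t\to\Phi'(0)U(\ell)$ along $t=2^i$. Lemma~\ref{l:surv} and \eqref{eq:lil} give $L_t\sim2\log t$ almost everywhere, so the limit holds along all $t$. At restart times, $L_t=-\log\|x_k-x_*\|+o(1)$. Finally, by Wald's identity, $\Phi'(0)U(\ell)$ is the mean position of $S$ on passing $\ell$, which exceeds $\ell$.
\end{proof}

If $F$ is affine, then $y=x_*$ at all times, and restarts do not affect the inner iterates $z_t$. In this case there is no need to start near the solution or to exclude forcing terms.

\begin{theorem}\label{th:affine}
If $F$ is affine, then statements (a) and (b) of Theorem~\ref{th:main} hold with $G=C$, for every sequence $\{\theta_k\}\subset[0,1/2]$. Equivalently, the Frank--Wolfe iterates with exact line search for $\min_{z\in C}\|z-x_*\|^2$ satisfy $t^2\|z_t-x_*\|\to Z^2$ in distribution under every initial density, and
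\[
\limsup_{t\to\infty}\frac{t^2\|z_t-x_*\|}{\log\log t}=3\pi\qquad\text{for almost every }z_0\in C .
\]
\end{theorem}

\begin{proof}
Since $g\ge r^2$, we have $\|s_{k+1}\|^2\le\|s_k\|^2/2$. So restarts add only $O(\log(1/\varepsilon))$ calls, and we omit the test altogether. Section~\ref{sec:arc} and Proposition~\ref{pr:arc} then apply with no restarts, no critical cells and no rule D2. The two forms of the statement are equivalent because $r_t$ decreases.

The map \eqref{eq:step} with $a=1$ is a local diffeomorphism for $\phi\neq0$, because $r^+/\cos\phi^+=r/(1+r)$ and $\partial\phi^+/\partial\phi>0$. So it preserves absolute continuity, and almost every orbit avoids $\phi=0$. Along such an orbit, $1/r$ increases by at least one at each step, and $\omega$ returns to $\mathcal R=[\pi/4,3\pi/4]$ infinitely often. By rotational symmetry about the axis through $x_*$ and Fubini's theorem, it suffices to prove that each segment $\Gamma=\mathcal R\times\{L\}$ with large $L$ is typical.

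We first describe the return map near a point with $\omega\in\mathcal R$. By symmetry, let $d=\omega-\pi/2>0$. Use the coordinates $(\log d,L)$ before the first step and $(\log\omega,L)$ after it. Errors are measured in the $C^2$ norm, and $o(1)$ refers to $L\to\infty$. For $|\xi|\ge\rho^{1/3}$, the logarithms of $|\phi|$, $r$, $|\beta|$ and $\sin\omega$ have bounded first and second derivatives in $(\log|\xi|,L)$. So \eqref{eq:delta} and \eqref{eq:ups} show that $\delta$ and $\Delta$ are $O(\mu)$ in $C^2$. We obtain three facts.
\begin{itemize}
\item If $\rho^{1/3}\le d\le1$, the first step is $o(1)$-close to translation by $(\log2,0)$.
\item If $d\le\rho^{1/5}$, the first step is given by \eqref{eq:delta} and \eqref{eq:jump}, with $R=O(\rho+d^2)$ in $C^2$ and $\omega^+=o(1)$. By \eqref{eq:dJ} and the formula for $\chi$, its first and second derivatives are bounded, however small $d$ is. Also $\partial\log\omega^+/\partial\log d=\chi+o(1)\ge0.4$.
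\item The remaining steps before the return number $O(L^+)$, and each is $O(\rho^+)$-close to translation by $(\log2,0)$. So their composition is $o(1)$-close to a translation.
\end{itemize}

Consider a graph $L=\psi(\omega)$ with $|\psi'|,|\psi''|\le K_1$ over an interval of radius $l\le0.1$ centered at our point. Follow the part of it whose image stays within $\omega$-distance $0.1$ of the image of the point. On this part, $\log d$ varies by a bounded amount.

If $d\ge\rho^{1/4}$ at the point, the return map is $o(1)$-close, in the above coordinates, to $(d,L)\mapsto(2^jd,L)$ for some $j\ge1$. The image is then a graph with derivative bounds $K_1/2+o(1)$. If $d<\rho^{1/4}$, the first two derivatives of $L$ with respect to $\log d$ along the graph are $o(1)$. The image is then a graph with absolute derivative bounds, and the expansion is of order $1/d$.

Fix $K_1$ larger than these absolute bounds. In both cases the image contains a graph of the same kind, of radius $\min\{0.1,1.9l\}$. The expansion is at least $1.9$, and its logarithm is uniformly Lipschitz in the image variable.

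It follows that almost every point of $\Gamma$ lies in arbitrarily short intervals that are mapped, with uniformly bounded distortion, onto such graphs of radius $0.1$, with $L\to\infty$. These graphs are starting arcs with a fixed constant and $t_0\to\infty$. By Lemma~\ref{l:surv} and Proposition~\ref{pr:arc}, they contain typical sets of relative measure tending to one. A finite shift of time does not affect \eqref{eq:main}, so the same is true of the short intervals. Take a typical subset of $\Gamma$ of maximal measure. Its complement has no Lebesgue density points outside a null set, and is therefore null.
\end{proof}

\section*{Conclusion}

For a boundary solution on a ball, we determined the limit distribution and the exact almost sure upper envelope of the oracle cost of the Newton-CondG method. Neither depends on the system or on the forcing terms, which govern only the number of Newton steps. For nonlinear systems, our proof covers a set of starting points of density one and excludes a set of parameters $\theta$ of dimension zero. We do not know whether these restrictions are necessary. It also remains open whether the same law holds for forcing terms that decay fast enough to give quadratic convergence, and what replaces it on bodies with unequal principal curvatures.

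\end{document}
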